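# Unexploitable Agents Are Limits of Underreacters

Claude

*Autonomous unpublished manuscript*

**Abstract.** A principal who cannot see an agent's signal offers her a menu, hoping to push her below her outside option. Von Beringe and Whitmeyer (2024) show that underreaction protects her. We show that, up to limits, underreaction spread over several rounds is the only protection. Take any compact metric state space, any signal and any (possibly random) updating rule, with ties broken as a function of the agent's belief. She cannot be exploited if and only if, for every $T\ge2$, her belief is within $4/T$ in expected total variation of the belief of an agent who has the same Bayesian posterior and has underreacted for $T$ rounds. The order $1/T$ is optimal, even with two states. Equivalently, her belief and the Bayesian posterior are distributed exactly as a belief martingale just before and at a stopping time.

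## 1 Protecting Non-Bayesians

Free information never hurts a Bayesian (Blackwell, 1953), but it can hurt someone who misreads it. Von Beringe and Whitmeyer (2024) turn this observation into a test of updating rules. A hostile principal knows how the agent updates but not what she has seen, and he designs a menu to make her *ex ante* payoff negative. Their main theorem (Theorem 3.7) says that he fails if each of her posteriors lies between the prior and the Bayesian posterior. It assumes finitely many states and affinely independent Bayesian posteriors. They prove a converse for binary signals, but for a fixed signal with three or more realizations the converse is false.

In this paper we find the converse that does hold, for arbitrary signals and compact metric state spaces. The idea is to let information arrive gradually. Two kinds of behavior matter.

**Gradual underreaction:** News comes in rounds. In each round the agent moves from her previous belief some part of the way toward the current Bayesian posterior. How far she moves may depend on everything she has seen.

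**Missing the last news:** The agent follows a stream of news and updates correctly, except that she overlooks the item that arrives when the stream stops.

Suppose that the agent's choice depends only on her belief. Our main result, Theorem 3.7, says that the following are equivalent:

1. She cannot be exploited.
2. For every $T\geq 2$, some $T$-round underreacter has the same Bayesian posterior as she does, and a belief within $4/T$ of hers in expected total variation.
3. Her belief and the Bayesian posterior have exactly the joint law produced by missing the last news in continuous time.

The constant $4$ does not depend on the states, the prior or the signal, and the order $1/T$ cannot be improved (Proposition 3.8). The theorem also covers a more demanding standard. The agent does as well as a given *informed* Bayesian in every decision problem if and only if these representations can be started from that Bayesian's posterior.

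One consequence is that the line between under- and overreaction depends on timing. With a continuum of signal realizations, an unexploitable agent can overreact with probability one. However, her root-mean-square distance from the prior is at most twice the Bayesian's, and the factor two is sharp (Corollary 3.9).

A necessary and sufficient condition for safety is not in itself new. Morris and Shin (1997) give one in a finite model. Whitmeyer (2026) credits Braghieri (2023) with a characterization as well, and credits both papers with the safety of one-round underreaction. Dorst et al. (2021) characterize, on finite spaces, the experts to whom one would delegate every decision. Krüger and Ziegel (2021) characterize dominance among scalar mean forecasts by a family of inequalities, which covers two states. Our contribution is the equivalence with underreaction, its optimal dimension-free rate, and an exact representation that needs no finiteness. The closest probabilistic result we know is Rogers's (1993) description of the joint law of a real martingale's maximum and terminal value.

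## 2 Screening With Arbitrary Signals

The state $\theta$ lies in a compact metric space $\Theta$ and has prior $\mu$. Let $\Delta$ be the set of probability measures on $\Theta$, with the weak topology. For $a\in C(\Theta)$, write $a\cdot x=\int a\,dx$. The total variation distance
$$\|x-y\|=\sup_E|x(E)-y(E)|$$
is lower semicontinuous on $\Delta\times\Delta$.

The proofs also use a Hilbert norm. Fix $e_1,e_2,\ldots\in C(\Theta)$ with dense span and $\sum_k\|e_k\|_\infty^2\le1$, and put $|x|^2=\sum_k(e_k\cdot x)^2$. Then $|x|\le1$ on $\Delta$, the distance $|x-y|$ metrizes $\Delta$, and $|x-y|\le2\|x-y\|$.

The agent privately observes a signal realization $s$. Let $X$ be the Bayesian posterior and $Y$ her own posterior. We allow $Y$ to be random given $s$, provided it is conditionally independent of $\theta$. Only the joint law of $(X,Y)$ matters, so we call this law an *agent*. Her prior is $\mu=\mathbb EX$. Every law on $\Delta\times\Delta$ is an agent: take $s=(X,Y)$ and draw $\theta$ from $X$. In the same way, every $\Delta$-valued martingale is the Bayesian posterior process of some stream of news.

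We identify an action with its payoff function. A *menu* is a nonempty compact set $A\subset C(\Theta)$, and $V_A(y)=\max_{a\in A}a\cdot y$. A *choice rule* is a Borel map $\alpha:\Delta\to A$ with $\alpha(y)\cdot y=V_A(y)$ for all $y$. One always exists, by the measurable maximum theorem. The timing is as follows.

1. The state and the signal realization are drawn, and the agent forms $Y$.
2. Without observing any of these, the principal offers a menu containing the outside option $0$.
3. The agent takes action $\alpha(Y)$.

Her *ex ante* payoff is $\mathbb E[\alpha(Y)\cdot X]$.

**Definition 2.1.** An agent can be *exploited* if her payoff is negative for some menu containing $0$ and some choice rule.

Rescaling that menu produces a loss of any size. It costs nothing to study a more general benchmark at the same time, namely a Bayesian whose posterior has law $\nu$.

**Definition 2.2.** An agent *outperforms* a law $\nu$ on $\Delta$ if $\mathbb E[\alpha(Y)\cdot X]\ge\int V_A\,d\nu$ for every menu $A$ and every choice rule $\alpha$.

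**Remark 2.3.** An agent cannot be exploited if and only if she outperforms the point mass $\delta_\mu$.

Indeed, $V_A(\mu)\ge0$ whenever $0\in A$. Conversely, subtracting a prior-optimal action from every action in $A$ gives a menu that contains $0$, and it lowers her payoff by exactly $V_A(\mu)$.

## 3 One Round Versus Many

**Definition 3.1.** Let $(X_t)_{t=0}^T$ be a $\Delta$-valued martingale. Let $(Y_t)_{t=0}^T$ be adapted to the same filtration, with $Y_0=X_0$ and
$$Y_t=\lambda_tY_{t-1}+(1-\lambda_t)X_t,\qquad \lambda_t\in[0,1].$$
The weights may be random. We call $(X_T,Y_T)$ a *$T$-round underreacter*. She *starts from* the law of $X_0$.

With $T=1$ and $X_0=\mu$, this is underreaction in the sense of von Beringe and Whitmeyer. In later rounds the target is the true Bayesian posterior. The definition therefore differs from the rule of Epstein, Noor and Sandroni (2010), who apply Bayes' law to the agent's own previous belief.

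### 3.1 Some Agents Who Lag Behind

**Sticky expectations** (Coibion and Gorodnichenko, 2015; Bouchaud et al., 2019) correspond to a constant weight. **Sticky information** (Mankiw and Reis, 2002) corresponds to weights in $\{0,1\}$.

An agent **misses the last news** in discrete time if she is $(X_N,X_{N-1})$ for a martingale $(X_t)$ and a stopping time $N\ge1$. If $N\le T$, she is a $T$-round underreacter: use the martingale $X_{t\wedge N}$ and the beliefs $Y_t=X_{t\wedge(N-1)}$.

For example, take three equally likely states. The agent asks in turn whether the state is $1$, $2$ or $3$. She absorbs every "no" and overlooks the "yes." In state $2$ she believes $(0,\frac12,\frac12)$, which does not lie between the prior and $(0,1,0)$. So several rounds give more than one round does, even when the Bayesian posteriors are affinely independent.

Our last example is a **countdown agent**, built from the martingale of Dubins and Gilat (1978). There are two states, so $\Delta=[0,1]$. Let $f:[0,1]\to[0,\frac12]$ be continuous and strictly decreasing, and let $F(r)=\frac1r\int_0^rf$. With $R$ uniform on $(0,1)$ and $\zeta$ an independent fair sign, put
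$$X=\tfrac12+\zeta f(R),\qquad Y=\tfrac12+\zeta F(R).\tag{1}$$
Since $0<f(R)<F(R)$, this agent overreacts almost surely.

Yet she also misses the last news in continuous time. Reveal $\zeta$ at time $1$, and reveal $R$ at time $\tau=2-R$. At times $1+t\in[1,\tau)$, the Bayesian posterior is $\frac12+\zeta F(1-t)$. It tends to $Y$ just before $\tau$ and then jumps to $X$.

### 3.2 Main Results

We first deal with ties. If an agent can be exploited under some choice rule, then a perturbed menu exploits her however she breaks ties. The same perturbation lets us take limits.

**Lemma 3.2.** *If an agent does not outperform $\nu$, there is a menu $A'$ in which she earns less than $\int V_{A'}\,d\nu$ however ties are broken. Moreover, the set of pairs (agent, $\nu$) such that the agent outperforms $\nu$ is weakly closed.*

*Proof.* Take $A$ and $\alpha$ with $\mathbb E[\alpha(Y)\cdot X]<\int V_A\,d\nu$. Let $C=\max_{a\in A}\|a\|_\infty$ and $\varepsilon\in(0,1)$. By Lusin's theorem, $\alpha$ is continuous on a compact set $B$ with $\mathbb P(Y\notin B)<\varepsilon$ and $\nu(\Delta\setminus B)<\varepsilon$.

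Define the quadratic score $b_z=2\sum_k(e_k\cdot z)e_k-|z|^2\in C(\Theta)$. It is continuous in $z$, and it satisfies $\|b_z\|_\infty\le3$ and $b_z\cdot y=|y|^2-|y-z|^2$. Hence
$$A'=\{\alpha(z)+\varepsilon b_z:z\in B\}$$
is compact, and at each $y\in B$ its unique optimal action is $\alpha(y)+\varepsilon b_y$.

The payoff under the most favorable tie-breaking is
$$\psi(x,y)=\max\{a\cdot x:a\in A',\ a\cdot y=V_{A'}(y)\}.$$
Considering beliefs inside and outside $B$ separately, we get
$$\mathbb E\psi(X,Y)\le\mathbb E[\alpha(Y)\cdot X]+(2C+3)\varepsilon,\qquad \int V_{A'}\,d\nu\ge\int V_A\,d\nu-(2C+3)\varepsilon.$$
So $\mathbb E\psi(X,Y)<\int V_{A'}\,d\nu$ for small $\varepsilon$, which is the first claim. The function $\psi$ is bounded and upper semicontinuous, and $V_{A'}$ is continuous. The strict inequality therefore persists for all nearby pairs, which gives the second claim. ∎

Next we extend the sufficiency theorem of von Beringe and Whitmeyer to many rounds.

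**Lemma 3.3.** *A $T$-round underreacter who starts from $\nu$ outperforms $\nu$.*

*Proof.* Fix $A$ and $\alpha$, and let $D_t=\alpha(Y_t)-\alpha(Y_{t-1})$. Optimality gives $D_t\cdot Y_t\ge0\ge D_t\cdot Y_{t-1}$. If $\lambda_t=1$, then $D_t=0$. If $\lambda_t<1$, then
$$(1-\lambda_t)\,D_t\cdot X_t=D_t\cdot Y_t-\lambda_tD_t\cdot Y_{t-1}\ge0.$$
In both cases $D_t\cdot X_t\ge0$. By the martingale property,
$$\mathbb E[\alpha(Y_t)\cdot X_t]\ge\mathbb E[\alpha(Y_{t-1})\cdot X_t]=\mathbb E[\alpha(Y_{t-1})\cdot X_{t-1}].$$
At $t=0$, the payoff is $\int V_A\,d\nu$. ∎

The converse takes three steps. We approximate the agent by Markov chains, compress each chain into $T$ rounds, and then pass to an exact limit.

Let $Z$ be a continuous-time Markov chain on a finite set of sites, with any initial law. Assign a belief $\xi(i)\in\Delta$ to each site, and let $\tau$ be an independent exponential time with mean one. Writing $\mathbb E_i$ for the chain started at $i$, put
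$$\eta(i)=\mathbb E_i\,\xi(Z_\tau)=\int_0^\infty e^{-t}\,\mathbb E_i\,\xi(Z_t)\,dt.\tag{2}$$
We call $(X,Y)=(\xi(Z_\tau),\eta(Z_\tau))$ a *chain agent*. Let $\mathcal C$ be the weakly closed convex hull of the pairs $(Q,\delta_m)$, where $Q$ is a chain agent and $m$ is her prior.

The next proof separates and then studies a value function, in the manner of Strassen (1965) and Burkholder (1991). Discounted occupation laws such as that of $Z_\tau$ are familiar from stochastic control (Kurtz and Stockbridge, 1998).

**Lemma 3.4.** *If the agent $P$ outperforms $\nu$, then $(P,\nu)\in\mathcal C$.*

*Proof.* In Steps 1–3, $\Theta$ is finite. Suppose that $(P,\nu)\notin\mathcal C$.

**Step 1. Separation gives a convex function.** By the Hahn–Banach theorem, there are continuous functions $g:\Delta^2\to\mathbb R$ and $h:\Delta\to\mathbb R$ such that
$$\int g\,dP+\int h\,d\nu<0\le\int g\,dQ+h(m)\tag{3}$$
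for every chain agent $Q$ with prior $m$. Define
$$W(m)=\inf\Big\{\int g\,dQ: Q\text{ is a chain agent with prior }m\Big\}.$$
A one-site chain shows that this set is nonempty, so $W$ is bounded. By (3), $W\ge-h$. A mixture of two chain agents is a chain agent on the disjoint union of their sites, so $W$ is convex.

**Step 2. The tangents of $W$ lie below $g$.** Let $y=qx+(1-q)z$, with $x,z\in\Delta$ and $0<q<1$. Given a chain agent with prior $z$, add a new starting site $*$ with $\xi(*)=x$. The chain leaves $*$ at rate $(1-q)/q$, enters the old initial law, and never returns.

The time $\tau$ occurs at $*$ with probability $q$. Otherwise, by memorylessness, the outcome has the old law. Thus the new prior and $\eta(*)$ both equal $y$. Taking the infimum over the old agent gives
$$W(y)\le q\,g(x,y)+(1-q)W(z).\tag{4}$$

Say that $a\in\mathbb R^\Theta$ *supports* $W$ at $y$ if $a\cdot x\le W(x)$ on $\Delta$, with equality at $y$. We claim that if $y$ is in the relative interior of $\Delta$ and $a$ supports $W$ at $y$, then
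$$a\cdot x\le g(x,y)\quad\text{for all }x\in\Delta.\tag{5}$$

Suppose first that $W$ is differentiable at $y$. For small $q$, the point $z=(y-qx)/(1-q)$ lies in $\Delta$, and
$$(1-q)W(z)=W(y)-q\,a\cdot x+o(q).$$
Substituting this into (4), dividing by $q$ and letting $q\downarrow0$ gives (5).

At any other relatively interior $y$, each supporting vector lies in the closed convex hull of the limits of supporting vectors at differentiability points $y_k\to y$ (Rockafellar, 1970, Theorem 25.6). Since $g$ is continuous, (5) holds there too.

**Step 3. The tangents form a menu that defeats the agent.** Let $u$ be the uniform belief, and put $x^\varepsilon=(1-\varepsilon)x+\varepsilon u$ for $0<\varepsilon<1$. Consider
$$A=\{(1-\varepsilon)a+\varepsilon(a\cdot u)\mathbf 1: a\text{ supports }W\text{ at }z^\varepsilon\text{ for some }z\in\Delta\}.$$
Supporting vectors exist at every relatively interior point, and those over a compact subset of the relative interior form a compact set (Rockafellar, 1970, Theorems 23.4 and 24.7). So $A$ is a menu.

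At belief $y$, the action built from $a$ is worth $a\cdot y^\varepsilon$. Hence $V_A(y)=W(y^\varepsilon)$, and this action is optimal exactly when $a$ supports $W$ at $y^\varepsilon$. By (5), and because the agent outperforms $\nu$,
$$\mathbb E\,g(X^\varepsilon,Y^\varepsilon)\ge\mathbb E[\alpha(Y)\cdot X]\ge\int W(m^\varepsilon)\,\nu(dm)\ge-\int h(m^\varepsilon)\,\nu(dm).$$
Letting $\varepsilon\downarrow0$ contradicts (3).

**Step 4. General state spaces.** Take a continuous partition of unity $\varphi_1,\dots,\varphi_k$ whose supports have diameter at most $\varepsilon$. Pick $\theta_i$ in the support of $\varphi_i$. Define the continuous affine maps
$$\Pi x=(\varphi_i\cdot x)_{i\le k},\qquad Jz=\sum_iz_i\delta_{\theta_i}.$$
A menu on $k$ states becomes a menu on $\Theta$ through $a\mapsto\sum_ia_i\varphi_i$, and a choice rule is carried along by evaluating it at $\Pi y$. So $(\Pi X,\Pi Y)$ outperforms the image of $\nu$ under $\Pi$, and the finite case applies to this pair.

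The map $J$ sends chain agents to chain agents. Therefore the image of $(P,\nu)$ under $J\Pi$ belongs to $\mathcal C$. As $\varepsilon\downarrow0$, we have $J\Pi x\to x$ for every $x$. Since $\mathcal C$ is closed, $(P,\nu)\in\mathcal C$. ∎

Lemma 3.4 gives no control over how often the chains jump. Nor does it help to observe a chain on a fixed grid of times, because it may move far between the last observation and $\tau$. Instead we observe it at random times, arranged so that the last of them *is* $\tau$, although the agent does not yet know this.

**Lemma 3.5.** *Let $(P,\nu)\in\mathcal C$ and $T\ge2$. On some probability space there are $(X,Y)\sim P$, a $\Delta$-valued martingale $(X_t)_{t=0}^T$ with $X_0\sim\nu$, and a stopping time $N\in\{1,\dots,T\}$, such that*
$$X_N=X_T=X\qquad\text{and}\qquad\mathbb E\|X_{N-1}-Y\|\le 4/T.$$

*Proof.* **Step 1. A chain agent.** Let $L$ have the law
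$$\mathbb P(L=j)=\frac{2(T-j)}{T(T-1)},\qquad j=1,\dots,T-1.$$
Its hazard rate is $q_j=\mathbb P(L=j\mid L\ge j)=2/(T-j+1)$. Define $0=c_0<\dots<c_{T-1}=\infty$ by $e^{-c_j}=\mathbb P(L>j)$. Let $U_j$ be a mean-one exponential variable conditioned to lie in $[c_{j-1},c_j)$. Take $Z,L,U_1,\dots,U_{T-1}$ to be independent.

Then $U_L$ is exponential with mean one and independent of $Z$. We may therefore set $X=\xi(Z_{U_L})$ and $Y=\eta(Z_{U_L})$.

In round $j$, announce whether $L\ge j$. If it is, also announce $(U_j,Z_{U_j})$. Let $X_j$ be the conditional expectation of $X$ after round $j$. Then $X_0$ is the prior, $N=L+1$ is a stopping time, and $X_N=X_T=X$.

Suppose that round $j\le T-2$ announces $L\ge j$, $U_j=v$ and $Z_v=i$. Given $L>j$, the time $U_L-c_j$ is exponential with mean one, and it is independent of $Z$ and of $U_1,\dots,U_j$. The Markov property at time $v$ thus gives
$$X_j=q_j\,\xi(i)+(1-q_j)\,b,\qquad\text{where } b=\mathbb E_i\,\eta(Z_{c_j-v}).$$
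Keeping only the part of the integral (2) beyond $c_j-v$ gives, as an inequality between measures,
$$\eta(i)\ge e^{-(c_j-v)}\,b\ge e^{-(c_j-c_{j-1})}\,b=(1-q_j)\,b.$$
So the probability measures $X_j$ and $\eta(i)$ both dominate one measure of mass $1-q_j$. It follows that $\|X_j-\eta(i)\|\le q_j$. This bound also holds for $j=T-1$, where $q_j=1$.

On $\{L=j\}$, we have $X_{N-1}=X_j$ and $Y=\eta(i)$. Therefore
$$\mathbb E\|X_{N-1}-Y\|\le\mathbb E\,q_L=\sum_{j=1}^{T-1}\frac{4(T-j)}{T(T-1)(T-j+1)}\le\frac4T.$$

**Step 2. Mixtures and limits.** For a finite mixture of pairs $(Q,\delta_m)$, announce the component in round $0$ and apply Step 1.

A general element of $\mathcal C$ is the limit of a sequence of such mixtures. The associated vectors $(X_0,\dots,X_T,N,Y)$ take values in one compact space, so their laws converge along a subsequence. Use the filtration generated by $(X_k,\mathbf 1\{N\le k\})_{k\le t}$. The martingale property survives the limit, because it can be tested against continuous functions of these variables. So does the closed condition $X_N=X_T$. In the limit, $(X_T,Y)\sim P$ and $X_0\sim\nu$. The bound survives by lower semicontinuity of total variation. ∎

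It remains to let $T\to\infty$ without losing track of the belief held just before the end. We do this by making the martingale pause after its moves. The use of a time change to gain compactness follows Kurtz (1991). Continuous-time martingales are taken to be càdlàg in the weak topology, on filtrations that satisfy the usual conditions.

**Lemma 3.6.** *For each $n$, let $(X^n_k)$ be a finite-horizon $\Delta$-valued martingale with $X^n_0\sim\nu$, and let $N_n\ge1$ be a stopping time within that horizon. Suppose that the law of $(X^n_{N_n},X^n_{N_n-1})$ converges to $P$. Then there are a $\Delta$-valued martingale $(M_t)_{t\ge0}$ with $M_0\sim\nu$ and a stopping time $0<\tau<\infty$ such that $(M_\tau,M_{\tau-})\sim P$.*

*Proof.* **Step 1. A time change.** Fix $n$ and drop it from the notation. Stop the martingale at $N$, call its filtration $(\mathcal F_k)$, and put $X=X_N$ and $Y=X_{N-1}$.

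For each $j\ge1$, define *$j$-marks* as follows. Date $0$ is a $j$-mark. After a $j$-mark $\ell$, the next one is the first $k>\ell$ with $|X_k-X_\ell|\ge2^{-j}$. Martingale increments between successive stopping times are orthogonal, and $|X_N|\le1$. So the expected number of $j$-marks is at most $1+4^j$. Put
$$d_k=\sum_{j\ge1}8^{-j}\,\mathbf 1\{k\text{ is a }j\text{-mark}\},\qquad t_k=\sum_{i<k}d_i,\qquad\tau=t_N.$$
Then $\tau\ge d_0=1/7$, and $\mathbb E\tau\le\sum_j8^{-j}(1+4^j)=8/7$.

Since $t_{k+1}$ is $\mathcal F_k$-measurable, $k(t)=N\wedge\min\{k:t_{k+1}>t\}$ is a stopping time. It is nondecreasing in $t$, and it equals $N$ exactly when $\tau\le t$. The process $\widetilde M_t=X_{k(t)}$ has four properties:

- (a) $\widetilde M_0\sim\nu$, and $\widetilde M_t=\widetilde M_0$ if $t<1/7$.
- (b) $\widetilde M_t=X$ if $t>\tau$.
- (c) $|\widetilde M_t-Y|\le2^{1-j}$ if $\tau-8^{-j}<t<\tau$.
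- (d) $\widetilde M_t=\mathbb E[X\mid\mathcal G_t]$ for rational $t$, where $\mathcal G_t$ is generated by $\tau\wedge t$ and by $\widetilde M_r$ for rational $r\le t$.

Properties (a) and (b) are immediate. For (c), let $\ell$ be the last $j$-mark strictly before $N$. Then $t_\ell\le\tau-8^{-j}<t$, so $\ell\le k(t)\le N-1$. Both $X_{k(t)}$ and $X_{N-1}$ are therefore within $2^{-j}$ of $X_\ell$. Property (d) follows from optional sampling, since $\mathcal G_t\subset\mathcal F_{k(t)}$.

**Step 2. The limit.** As $n$ varies, the laws of $((\widetilde M_t)_{t\in\mathbb Q_+},\tau,X,Y)$ are tight on $\Delta^{\mathbb Q_+}\times[\frac17,\infty)\times\Delta^2$. Pass to a subsequential limit, under which $(X,Y)\sim P$. For each rational $t$ and each $j$, the pathwise conditions in (a)–(c) define closed sets, so they hold almost surely in the limit. Property (d) persists because it can be tested against bounded continuous functions.

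Let $M_t=\lim_{r\downarrow t,\,r\in\mathbb Q}\widetilde M_r$. Apply the martingale regularization theorem to each coordinate $e_k\cdot\widetilde M$. It shows that $M$ is a càdlàg martingale for the completion of the filtration $\bigcap_{r>t}\mathcal G_r$. Its values and left limits lie in $\Delta$ by compactness.

Since $\{\tau<r\}\in\mathcal G_r$, the time $\tau$ is a stopping time. Properties (a), (b) and (c) give $M_0\sim\nu$, $M_\tau=X$ and $M_{\tau-}=Y$. ∎

**Theorem 3.7.** *Let $\Theta$ be compact metric, let $(X,Y)$ be any agent, and let $\nu$ be any law on $\Delta$. With choice rules as in §2, the following are equivalent.*

1. *The agent outperforms $\nu$.*
2. *For every $T\ge2$, she can be coupled with a $T$-round underreacter starting from $\nu$ so that*
$$X_T=X\qquad\text{and}\qquad\mathbb E\|Y_T-Y\|\le 4/T.$$
3. *There are a $\Delta$-valued càdlàg martingale $M$ with $M_0\sim\nu$ and a stopping time $0<\tau<\infty$ such that $(X,Y)$ has the law of $(M_\tau,M_{\tau-})$.*

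*In particular, she cannot be exploited if and only if statement 2, or equivalently statement 3, holds with the process started at the prior.*

*Proof.* Statement 1 implies statement 2 by Lemmas 3.4 and 3.5, because $(X_N,X_{N-1})$ is a $T$-round underreacter. Applying Lemma 3.6 to these same martingales, as $T\to\infty$, shows that statement 1 implies statement 3. Statement 2 implies statement 1 by Lemmas 3.2 and 3.3.

Now assume statement 3, and fix $\varepsilon>0$. Let $\sigma_0=0$ and
$$\sigma_{k+1}=\tau\wedge\inf\{t>\sigma_k:|M_t-M_{\sigma_k}|>\varepsilon\}.$$
The process $X_k=M_{\sigma_k}$ is a martingale, and $N=\min\{k:\sigma_k=\tau\}\ge1$ is a stopping time for its filtration $(\mathcal F_{\sigma_k})$. It is finite, because $\tau$ is finite and $M$ has left limits. By construction, $X_N=M_\tau$ and $|X_{N-1}-M_{\tau-}|\le\varepsilon$.

By Lemma 3.3, the agent $(X_{N\wedge T},X_{(N\wedge T)-1})$ outperforms $\nu$. Let $T\to\infty$ and then $\varepsilon\downarrow0$. Lemma 3.2 gives statement 1. The final sentence of the theorem follows from Remark 2.3. ∎

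When $Y=X$, the theorem reduces to the martingale form of Blackwell's comparison of experiments (Blackwell, 1953; Strassen, 1965).

The rate in statement 2 is optimal up to a constant factor. In particular, finitely many rounds need not reproduce an unexploitable agent exactly. In the next result, beliefs are numbers in $[0,1]$, and total variation is their absolute difference.

**Proposition 3.8.** *Let there be two states, and let $X$ be uniform on $[0,1]$. Let $Y=(1+X)/2$ if $X>\frac12$, and let $Y=X/2$ otherwise. This agent cannot be exploited. For every $T\geq1$, every $T$-round underreacter starting from the prior, and every coupling,*
$$\mathbb E\|X_T-X\|+\mathbb E\|Y_T-Y\|\ge\frac1{240\,T}.$$

*Proof.* This is the countdown agent (1) with $f(r)=(1-r)/2$, so she cannot be exploited by Theorem 3.7. Define
$$w(y)=\max\{y-\tfrac34,0\},\qquad G(x,y)=w(y)^2+2w(y)(x-y).$$
With probability $\frac12$, we have $w(Y)=0$. Otherwise $w(Y)$ is uniform on $[0,\frac14]$ and $X-Y=w(Y)-\frac14$. Hence
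$$\mathbb E\,w(Y)^2=\tfrac1{96},\qquad\mathbb E\,G(X,Y)=\mathbb E\big[3w(Y)^2-\tfrac12w(Y)\big]=0.$$

For an underreacter, $Y_t$ lies between $Y_{t-1}$ and $X_t$. Whichever way she moves,
$$\begin{aligned}G(X_t,Y_t)-G(X_t,Y_{t-1})&=\int_{Y_{t-1}}^{Y_t}2(X_t-z)\mathbf 1\{z>\tfrac34\}\,dz\\&\ge\int_{Y_{t-1}}^{Y_t}2(Y_t-z)\mathbf 1\{z>\tfrac34\}\,dz\ \ge\ \big(w(Y_t)-w(Y_{t-1})\big)^2.\end{aligned}$$
Because $G$ is affine in $x$, we have $\mathbb E\,G(X_t,Y_{t-1})=\mathbb E\,G(X_{t-1},Y_{t-1})$. Also $w(Y_0)=0$. Summing over $t$ and applying the Cauchy–Schwarz inequality gives
$$\mathbb E\,G(X_T,Y_T)\ge\frac1T\,\mathbb E\,w(Y_T)^2.$$

Let $d$ be the sum of distances in the statement. The function $G$ is $2$-Lipschitz in each argument, and $w^2$ is $\frac12$-Lipschitz. So $2d\ge(\frac1{96}-\frac d2)/T$. This gives $d\ge1/(192T+48)\ge1/(240T)$. ∎

### 3.3 Safe Overreaction

With affinely independent Bayesian posteriors, von Beringe and Whitmeyer show that a single overreaction permits exploitation. They note that their argument needs this independence. Without it, the theorem identifies the largest factor by which an unexploitable agent can exaggerate.

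**Corollary 3.9.** *Let $1<p<\infty$. An agent who cannot be exploited satisfies*
$$\big(\mathbb E\|Y-\mu\|^p\big)^{1/p}\le\frac p{p-1}\,\big(\mathbb E\|X-\mu\|^p\big)^{1/p}.$$
*The constant is sharp, even among two-state agents who overreact almost surely.*

*Proof.* Take the underreacters of Theorem 3.7. Since $Y_T$ is a convex combination of $X_0,\dots,X_T$, we have $\|Y_T-\mu\|\le\max_t\|X_t-\mu\|$. Apply Doob's $L^p$ inequality to the submartingale $\|X_t-\mu\|$, and let $T\to\infty$.

For sharpness we use the classical extremal functions for Hardy's inequality. In (1), take $f(r)=\kappa(r+\varepsilon)^{-\gamma}$, with $0<\gamma<1/p$ and with $\kappa>0$ small enough that $f\le\frac12$. The ratio $\|F\|_{L^p}/\|f\|_{L^p}$ does not depend on $\kappa$. By monotone convergence, it tends to $1/(1-\gamma)$ as $\varepsilon\downarrow0$. Now let $\gamma\uparrow1/p$. ∎

### 3.4 Constant Weights

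Our constructions use history-dependent weights in $\{0,1\}$. Neither feature is essential if the news can stop at a random date. Call $(X_N,Y_N)$ a *stopped sticky agent* if, in Definition 3.1, $X_0=\mu$, every weight equals one constant $\lambda\in(0,1)$, and $N\le T$ is a stopping time.

**Proposition 3.10.** *An agent cannot be exploited if and only if she is a weak limit of stopped sticky agents, where the weight and the horizon may vary along the sequence.*

*Proof.* Freezing both processes after $N$ makes a stopped sticky agent an underreacter. Lemmas 3.2 and 3.3 then give sufficiency.

For necessity, take the martingale and stopping time supplied by Lemmas 3.4 and 3.5, and fix an integer $K\ge1$. Deliver the news of round $j$ at date $(j-1)K+1$, with no news in between. Stop at date $(N-1)K+1$, when the Bayesian posterior is $X$.

One date earlier, the sticky belief is within $\lambda^K$ of $X_{N-1}$. The last update moves it by at most $1-\lambda$. Its expected distance from $Y$ is therefore at most $4/T+\lambda^K+(1-\lambda)$. Choose $T$ large, then $\lambda$ close to one, then $K$ large. ∎

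### 3.5 Finitely Many Posteriors

In finite models, continuous time is unnecessary. The linear duality used below is standard, and finite characterizations go back to Morris and Shin (1997); see also Dorst et al. (2021). We only read the multipliers as a stream of news.

**Proposition 3.11.** *Let $\Theta$ be finite, and let $Y$ take finitely many values. The agent cannot be exploited if and only if $(X,Y)$ has the law of $(X_N,X_{N-1})$, for a discrete-time $\Delta$-valued martingale with $X_0=\mu$ and a stopping time $N\ge1$ with geometrically decaying tail.*

*Proof.* For sufficiency, view the martingale as a step function of continuous time and apply Theorem 3.7.

For necessity, let $y_1,\dots,y_k$ be the distinct values of $Y$. Let $p_i>0$ be their probabilities, and put $\bar x_i=\mathbb E[X\mid Y=y_i]$. Suppose that $a_i\cdot y_i\ge0$ and $(a_j-a_i)\cdot y_j\ge0$ for all $i,j$. Then some choice rule for the menu $\{0,a_1,\dots,a_k\}$ picks $a_i$ at $y_i$, so $\sum_ip_i\,a_i\cdot\bar x_i\ge0$. By Farkas's lemma, there are $r_i,\gamma_{ij}\ge0$ such that
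$$v_iy_i=p_i\bar x_i+\sum_j\gamma_{ij}y_j,\qquad\text{where }v_i=r_i+\sum_j\gamma_{ji}.\tag{6}$$
Comparing total masses gives $v_i=p_i+\sum_j\gamma_{ij}$. Summing over $i$ gives $\sum_ir_iy_i=\mu$, and hence $\sum_i r_i=1$.

From $\mu$, move to $y_i$ with probability $r_i$. From $y_i$, move to $y_j$ with probability $\gamma_{ij}/v_i$. With the remaining probability $p_i/v_i>0$, make a final move to a draw from the law of $X$ given $Y=y_i$. By (6), this process is a martingale. The date $N$ of the final move has a geometrically decaying tail.

The expected numbers of visits before $N$ are the unique solution of $n_i=r_i+\sum_jn_j\gamma_{ji}/v_j$, so $n_i=v_i$. The final move is thus made from $y_i$ with probability $p_i$, as required. ∎

#### 3.5.1 Von Beringe and Whitmeyer's Tie-Breaking Rule

Von Beringe and Whitmeyer break ties in the principal's favor separately after each signal realization. Their agent may thus act differently at two realizations that give her the same belief. This adds exactly one condition.

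**Corollary 3.12.** *Let the states and signal realizations be finite, let updating be deterministic, and let the Bayesian posteriors $x_s$ be affinely independent. Under their tie-breaking rule, the agent cannot be exploited if and only if distinct realizations give her distinct beliefs and she has the representation in Proposition 3.11.*

*Proof.* If her beliefs are distinct, every optimal selection across realizations extends to a choice rule. The two notions of exploitation then agree.

If two of her beliefs coincide, their span has dimension smaller than the number of realizations. The $x_s$ are linearly independent, so some $x_s$ lies outside that span. Choose $a$ orthogonal to the span, with $a\cdot x_s<0$. She is always indifferent between $a$ and $0$, and taking $a$ only after $s$ gives her a negative payoff. ∎

In this setting, the segments from the prior to different Bayesian posteriors meet only at the prior. The corollary therefore recovers their Theorem 3.7, together with a proviso that it needs under their tie-breaking rule: at most one realization may leave the agent exactly at her prior. When her choice depends only on her belief, Lemma 3.3 shows that no proviso is needed.

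## References

Blackwell, D. (1953). Equivalent comparisons of experiments. *Annals of Mathematical Statistics* 24.

Bouchaud, J.-P., P. Krüger, A. Landier and D. Thesmar (2019). Sticky expectations and the profitability anomaly. *Journal of Finance* 74.

Braghieri, L. (2023). Working paper, cited here as described in Whitmeyer (2026).

Burkholder, D. L. (1991). Explorations in martingale theory and its applications. *Lecture Notes in Mathematics* 1464.

Coibion, O. and Y. Gorodnichenko (2015). Information rigidity and the expectations formation process: A simple framework and new facts. *American Economic Review* 105.

Dorst, K., B. Levinstein, B. Salow, B. Husic and B. Fitelson (2021). Deference done better. *Philosophical Perspectives* 35.

Dubins, L. E. and D. Gilat (1978). On the distribution of maxima of martingales. *Proceedings of the American Mathematical Society* 68.

Epstein, L. G., J. Noor and A. Sandroni (2010). Non-Bayesian learning. *B.E. Journal of Theoretical Economics* 10.

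Krüger, F. and J. F. Ziegel (2021). Generic conditions for forecast dominance. *Journal of Business & Economic Statistics* 39. arXiv:1805.09902.

Kurtz, T. G. (1991). Random time changes and convergence in distribution under the Meyer–Zheng conditions. *Annals of Probability* 19.

Kurtz, T. G. and R. H. Stockbridge (1998). Existence of Markov controls and characterization of optimal Markov controls. *SIAM Journal on Control and Optimization* 36.

Mankiw, N. G. and R. Reis (2002). Sticky information versus sticky prices. *Quarterly Journal of Economics* 117.

Morris, S. and H. S. Shin (1997). The rationality and efficacy of decisions under uncertainty and the value of an experiment. *Economic Theory* 9.

Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press.

Rogers, L. C. G. (1993). The joint law of the maximum and terminal value of a martingale. *Probability Theory and Related Fields* 95.

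Strassen, V. (1965). The existence of probability measures with given marginals. *Annals of Mathematical Statistics* 36.

von Beringe, K. and M. Whitmeyer (2024). The perils of overreaction. arXiv:2405.08087.

Whitmeyer, M. (2026). Blackwell-monotone updating rules. arXiv:2302.13956, version of April 2026.
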